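# Categorical data collection with small overlapping groups under shuffled differential privacy

Claude

*Autonomous unpublished manuscript*

**Keywords:** Shuffled differential privacy; Overlapping groups; Frequency estimation; Hypercontractivity; Lower bounds

## Abstract

The Overlapping Group Mechanism of Wang et al. (2025) lets users join several shuffling groups so that the groups become larger. We ask whether overlap can replace size. Consider $n$ honest users, each with $d$ attributes taking $k$ values, and a privacy budget with $\epsilon\le1$ and $\delta\le1/(dk)$. Put $L=d\log(1/\delta)/\epsilon^2$. When $n$ exceeds a constant multiple of $k^2L$, we give a one-round protocol with public randomness whose mean squared error is $O(L/n^2)$, the order of the central Gaussian mechanism. For each attribute, a user sends one message of $\log_2k+O(1)$ bits to each of at most two groups. Every group has $O(kL)$ members, independently of $n$.

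Coupling the messages is essential: with independent reports to $r$ groups of size $s$, the error is $\Omega(1/(krsn))$. For curators that add up per-group statistics, we also show that error $o(1/n)$ requires $rs=\Omega(dk)$ and, for fixed $r$, $s=\Omega(\log(1/\delta))$. For these curators and fixed $d,k,\epsilon$ and $r\ge2$, the error thus passes from the local order to the central Gaussian order at group size $\Theta(\log(1/\delta))$.

## 1. Introduction

Frequency estimation on categorical attributes underlies many data analysis tasks, and the records involved are often sensitive. Under differential privacy (DP), a trusted curator can estimate the frequencies of $n$ users with mean squared error (MSE) of order $1/n^2$. Without any trusted party, the order is $1/n$. Shuffled differential privacy (SDP) closes much of this gap by permuting the users' reports before the curator sees them (Cheu et al., 2019; Erlingsson et al., 2019; Balle et al., 2019).

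The benefit is usually attributed to the size of the crowd. Suppose that a shuffler can serve only $s$ users. If the population is cut into disjoint groups, each group needs its own noise, and the error is of order $1/(sn)$ at best. Wang et al. (2025) meet this difficulty when they group users by personalized budget. Their Overlapping Group Mechanism (OGM) places a user in several groups in order to enlarge each group, and then averages the groups' estimates.

Overlap has a second feature, which OGM does not use. A user who belongs to two groups can add noise to one and remove the same noise from the other. This leads to our question: *if a user sends one short message to each of two groups, how large must the groups be?*

Small groups are known to suffice when each runs a secure aggregation protocol (Stevens et al., 2022). Implementing such a protocol by shuffling, in groups of logarithmic size, takes a number of messages that grows with $n$ in the known constructions. We show that DP needs much less. To isolate the effect of overlap, we give all users the same budget, with $\epsilon\le1$ and $\delta\le1/(dk)$, and assume that they follow the protocol and do not collude with the curator.

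Our contributions are as follows. Here $r$ bounds the number of groups per user, and $L=d\log(1/\delta)/\epsilon^2$.

(1) We propose the *Relay Group Mechanism* (RGM). It uses public randomness, two short messages per attribute and groups of size $O(kL)$. Its MSE is $O(L/n^2)$ once $n$ exceeds a constant multiple of $k^2L$ (Theorem 1).

(2) We analyze its privacy by explaining a change of one record through a random chain of other users' coins. Hypercontractivity reduces the analysis to counting the coins shared by two independent chains.

(3) We prove that independent reports, as in OGM, give MSE $\Omega(1/(krsn))$ for every curator (Theorem 2).

(4) For curators that add up per-group statistics, we prove that error $o(1/n)$ requires both $rs=\Omega(dk)$ and, for fixed $r$, $s=\Omega(\log(1/\delta))$ (Theorems 3 and 4). For arbitrary curators, the first bound holds with $s^r$ in place of $rs$, and the second holds for bounded message length.

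Section 2 reviews related work and Section 3 defines the model. Section 4 presents RGM, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Related work

With one shuffler for the whole population, amplification by shuffling is well understood (Balle et al., 2019; Feldman et al., 2021). Near-central accuracy is possible with $1+o(1)$ messages per user (Ghazi et al., 2020a, 2021). These protocols add noise messages whose values cancel inside the shuffler. We borrow this idea and let the cancellation take place between shufflers.

Tenenbaum et al. (2023) study overlapping batches for continual counting, and Wang et al. (2025) use overlapping groups for personalized budgets. In both constructions, every group runs a private mechanism of its own. Other weakenings of the full shuffler include imperfect shuffling (Ghazi et al., 2023) and alternating shuffles of rows and columns (Balle et al., 2023).

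Two works are closest to our construction. GOPA (Sabater et al., 2020) combines noise that cancels along the edges of a graph with a little noise that does not cancel. It requires neighboring users to exchange secrets. SHARD (Stevens et al., 2022) splits each input between two groups of size $O(\log n)$, whose members then communicate to aggregate their shares securely.

One can implement SHARD's aggregation step with split-and-mix (Ishai et al., 2006; Balle et al., 2020; Ghazi et al., 2020b) and add distributed noise. The published analyses then call for $O(1+\log(n/\delta)/\log s)$ shares of $\Theta(\log n)$ bits for each of the $k$ counts. This combination is the best earlier method we know for small shufflers. Table 1 compares the approaches.

**Table 1.** One attribute, constant $\epsilon$, $\delta=1/n$ and large $n$.

| Method | Group size | Messages per user | MSE |
|---|---|---|---|
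| One shuffler (Ghazi et al., 2020a) | $n$ | $1+o(1)$ on average | $O(1/n^2)$ |
| Independent reports, as in OGM | $s$ | $r$ | $\Omega(1/(krsn))$ by Theorem 2 |
| SHARD with split-and-mix | $O(\log n)$ | $O(k\log n/\log\log n)$ | $O(1/n^2)$ |
| RGM | $O(k\log n)$ | $2$ | $O(\log n/n^2)$ |

Our proofs use several established ideas. Routing through a random intermediate vertex is due to Valiant (1982). Random paths with exponential intersection tails were studied by Benjamini et al. (1998), and Arias-Castro et al. (2008) used them to show that a planted path can be undetectable. Theorem 3 follows the van Trees method (Gill and Levit, 1995), which Barnes et al. (2020) applied to local privacy. It also builds on attacks that enumerate tuples of shuffled messages (Chen et al., 2021; Asi et al., 2024), replacing the number of tuples by the dimension of their span. The exponential tests behind Theorem 4 adapt the moment generating function argument of Ghazi et al. (2020c) for pure DP.

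## 3. Preliminaries

### 3.1. Differential privacy with overlapping groups

User $i\in[n]$ holds a record $x_i\in[k]^d$, where $k\ge2$.

**Definition 1.** An *$(r,s)$-protocol* draws a public random string $\omega$, independently of the data. The string determines a family of groups and each user's randomizer. Every group has at most $s$ members, and every user belongs to at most $r$ groups. From her record and her private coins, user $i$ computes $Y_i=(Y_{iv})_{v\ni i}$, with one message for each of her groups. The shuffler of group $v$ reveals the histogram $H_v$ of its messages. The curator's *view* is $V=(\omega,(H_v)_v)$.

All alphabets are finite, and private coins are independent across users.

**Definition 2.** The protocol is *$(\epsilon,\delta)$-DP* if, for all datasets $x,x'$ differing in one record and all events $O$,
$$\Pr_x[V\in O]\le e^\epsilon\Pr_{x'}[V\in O]+\delta .$$

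Throughout, $0<\epsilon\le1$ and $0<\delta\le1/(dk)$. Integrating over level sets shows that every function $\psi$ of the view with values in $[0,B]$ satisfies
$$\mathbb E_x\psi\le e^\epsilon\,\mathbb E_{x'}\psi+\delta B.\tag{1}$$

We use one external theorem, the hypercontractive inequality.

**Lemma 1** (Bonami, 1970; see O'Donnell, 2014, Chapter 9). *Let $f(\xi)=\sum_{S\subseteq[N]}\hat f(S)(-1)^{\sum_{i\in S}\xi_i}$, with $\xi$ uniform on $\{0,1\}^N$. For every $\alpha\ge2$,*
$$\|f\|_\alpha^2\le\sum_S(\alpha-1)^{|S|}\hat f(S)^2 .$$

### 3.2. Problem definition

Let $F_{jc}$ be the fraction of users whose $j$th attribute equals $c$. The curator computes an estimate $F^*$ from the view, and its error is
$$\mathrm{MSE}=\max_x\ \frac1{dk}\,\mathbb E\|F^*-F\|_2^2 .$$
By Jensen's inequality, we may take the curator to be deterministic. Our benchmark is the central Gaussian mechanism, whose MSE has order $d\log(1/\delta)/(\epsilon^2n^2)$. When $d$ is smaller than $\log(1/\delta)$, central Laplace noise improves on this by at most a factor $O(\log(1/\delta))$.

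### 3.3. Existing methods

OGM runs a frequency estimation mechanism afresh in each group and takes a weighted average of the results. We separate its two structural properties.

**Independent reports.** Given $\omega$ and $x_i$, the messages $Y_{iv}$ of user $i$ are independent. This is automatic when $r=1$.

**Groupwise curator.** The estimate has the form $F^*=\sum_vA_v(\omega,H_v)$. The functions $A_v$ are arbitrary, and the estimate may be biased.

RGM keeps the second property and gives up the first.

## 4. Categorical data collection with small groups

Section 4.1 describes RGM and Section 4.2 proves its privacy. Set
$$\alpha=2+\ln(2/\delta),\qquad M=\lceil12000\,d\alpha/\epsilon^2\rceil,\qquad m=4M+1,$$
and assume $n\ge53k^2m$.

### 4.1. Relay group mechanism

The idea is that a user holds a dummy item of a public category and secretly places it in one of her two groups. This does not affect the total. It does allow a surplus item in one group to be explained as a dummy that came from a neighboring group. The explanation continues from group to group until it reaches a few *anchors*, the only users whose noise does not cancel. To stay within two messages, one of them carries both the user's value and a bit for the dummy.

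Each attribute has its own copy of the construction, with separate groups and independent coins. We describe one copy.

**Messages and switches.** The alphabet consists of $(0,0)$ and the pairs $(y,b)\in[k]\times\{0,1\}$. Every group $u$ has a *color* $z(u)\in[k]$. In that group, the message $(y,b)$ has value
$$\mathrm{val}_u(y,b)=e_y+b\,e_{z(u)}\in\mathbb R^k,$$
where $e_1,\dots,e_k$ are the unit vectors and $e_0=0$.

A *switch* is an ordered pair $\sigma=(\sigma^0,\sigma^1)$ of messages. Group $u$ has $2k$ switches, two for each $y\in[k]$:

- the *entry switch* $E_y=((0,0),(y,0))$, of color $y$;
- the *lift switch* $L_y=((y,0),(y,1))$, of color $z(u)$.

A switch of color $z$ satisfies $\mathrm{val}_u(\sigma^1)-\mathrm{val}_u(\sigma^0)=e_z$.

**Groups.** For $\ell\ge2$, the wrapped butterfly has vertex set $\mathbb Z_\ell\times\{0,1\}^\ell$. The first coordinate is the *level*. A vertex of level $t$ has two outgoing arcs, which move to level $t+1$ and overwrite bit $t$ with $0$ or with $1$. Each vertex also has two incoming arcs. The *root* is $o=(0,0\cdots0)$.

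For each $z\in[k]$, we create the following groups of color $z$: a *network group* $\langle z,w\rangle$ located at each vertex $w$, a *collector* $C_z$ located at $o$, and a *hub* $U_z$.

**Operations on the user side.** A user with value $x\in[k]$ tosses a private fair coin $\beta$ and acts according to her public role.

- A *relay* $(u,\sigma,v)$ sends $\sigma^\beta$ to $u$ and $(x,1-\beta)$ to $v$. Here $\sigma$ is a switch of $u$, and $v$ has the color of $\sigma$.
- An *anchor* of color $z$ sends $E_z^\beta$ to $U_z$ and $(x,0)$ to $\langle z,o\rangle$.
- A *spare* sends $(x,0)$ to one network group.

The roles are allocated as follows.

1. Take any network group or collector $u$, located at $w$, any switch $\sigma$ of $u$, of color $z$, and either arc $w\to w'$. A *bundle* of $m$ users receives the role $(u,\sigma,\langle z,w'\rangle)$.
2. Each color $z$ has a fixed *pool* of $16km$ users, whose roles $\omega$ chooses independently. With probability $1/2$, a pool user is a *drain*, the relay $(U_z,E_z,C_z)$. For each $y\in[k]$, with probability $1/(2k)$ she is a *$y$-exit*, the relay $(\langle z,o\rangle,L_y,C_z)$.
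3. Each color has $m$ anchors.
4. All remaining users are spares, spread evenly over the network groups.

Steps 1–3 use
$$N(\ell)=4k^2m(\ell2^\ell+1)+16k^2m+km$$
users. Since $N(2)\le53k^2m$, we can take the largest $\ell\ge2$ with $N(\ell)\le n$.

**Operations on the curator side.** The curator adds the values of all messages. For each relay $(u,\sigma,v)$ whose switch has color $z$, it subtracts the public vector $\mathrm{val}_u(\sigma^0)+e_z$. It then subtracts $m/2$ from every coordinate and divides by $n$. This is a groupwise curator.

**Lemma 2.** *RGM is unbiased and has MSE $m/(4n^2)$.*

**Proof.** The two messages of a relay have total value
$$\mathrm{val}_u(\sigma^0)+\beta e_z+e_x+(1-\beta)e_z ,$$
so she contributes exactly $e_x$ after the subtraction. A spare contributes $e_x$, and an anchor of color $z$ contributes $e_x+\beta e_z$. Each coordinate therefore has error $(\mathrm{Bin}(m,1/2)-m/2)/n$. □

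**Lemma 3.** *Every group has at most $35km$ members.*

**Proof.** The number of spares is less than
$$N(\ell+1)-N(\ell)=4k^2m(\ell+2)2^\ell\le8km\cdot k\ell2^\ell .$$
Hence a network group contains at most $8km$ spares. It is the first group of $4km$ bundle users. The groups located at a vertex have $2k$ switches of each color, or $4k$ at the root, so it is the second group of at most $6km$ bundle users. At the root, it also contains at most $16km$ exits and $m$ anchors. The total is at most $35km$. A collector has $20km$ members and a hub has at most $17km$. □

### 4.2. Privacy amplification analysis for RGM

An explanation of a changed record passes through about $\log n$ groups. A single fixed route would give a privacy bound that deteriorates with this length. We therefore average over routes, using the following lemma.

For $\Gamma\subseteq[N]$ and $b\in\{0,1\}^\Gamma$, let $\xi[b]$ denote $\xi\in\{0,1\}^N$ with the coordinates in $\Gamma$ overwritten by $b$. Let $\bar b$ be the complement of $b$.

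**Lemma 4.** *Let $V,V'$ be functions on $\{0,1\}^N$, and let $\alpha\ge\max\{2,\ln(1/\delta_0)\}$. Suppose that a random pair $(\Gamma,b)$ always satisfies*
$$V(\xi[b])=V'(\xi[\bar b])\quad\text{for all }\xi .$$
*Suppose also that $\mathbb E\,\alpha^{|\Gamma\cap\Gamma'|}\le1+\epsilon^2/81$, where $\Gamma'$ is an independent copy of $\Gamma$. Then, for uniform $\xi$ and every event $O$,*
$$\Pr[V(\xi)\in O]\le e^\epsilon\Pr[V'(\xi)\in O]+\delta_0 .$$

**Proof.** Take $\xi$ independent of $(\Gamma,b)$. With respect to the uniform law, $\xi[b]$ has density
$$Z(\zeta)=\mathbb E_{\Gamma,b}\prod_{i\in\Gamma}\big(1+(-1)^{\zeta_i+b_i}\big).$$
Thus $\hat Z(\emptyset)=1$ and $|\hat Z(S)|\le\Pr[S\subseteq\Gamma]$. Lemma 1 gives
$$\|Z-1\|_\alpha^2\le\sum_{S\ne\emptyset}(\alpha-1)^{|S|}\Pr[S\subseteq\Gamma\cap\Gamma']=\mathbb E\,\alpha^{|\Gamma\cap\Gamma'|}-1\le\frac{\epsilon^2}{81}.$$
For a set $A$ of uniform measure $p$, Hölder's inequality yields
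$$|\mathbb E[Z1_A]-p|\le\frac\epsilon9\,p^{1-1/\alpha}\le\frac\epsilon9\,\delta_0^{-1/\alpha}(p+\delta_0)\le\frac\epsilon3(p+\delta_0).$$
The same holds for the density of $\xi[\bar b]$.

Let $p=\Pr[V(\xi)\in O]$ and $p'=\Pr[V'(\xi)\in O]$. Since $V(\xi[b])=V'(\xi[\bar b])$,
$$p-\tfrac\epsilon3(p+\delta_0)\le p'+\tfrac\epsilon3(p'+\delta_0).$$
For $\epsilon\le1$, this implies $p\le(1+\epsilon)p'+\delta_0$. □

Next we construct routes that rarely overlap.

**Lemma 5.** *From every vertex of the butterfly there is a random simple directed path $\gamma$ to the root with the following property. If $J$ is the number of arcs shared by $\gamma$ and an independent copy $\gamma'$, then $\mathbb Ee^{\lambda J}\le e^{30\lambda}$ for $0\le\lambda\le(\ln2)/6$.*

**Proof.** Draw a uniform string $y\in\{0,1\}^\ell$. Take $\ell$ steps that overwrite the current bits with $y$. Continue to level $0$ without changing the bits, and then take $\ell$ steps that overwrite them with zeros. This walk has a deterministic length $K\le3\ell-1$. Let $\gamma$ be its loop erasure, which is empty if the walk starts at the root.

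Call $\min\{p,K+1-p\}$ the *depth* of step $p$ of the walk. At most two steps have any given depth $j$, and $j\le3\ell/2$. The arc used at depth $j$ determines at least $\min\{j,\ell\}\ge2j/3$ specified bits of $y$.

Fix $\gamma'$. It has at most three arcs at each level, so a step of depth $j$ uses an arc of $\gamma'$ with probability at most $3\cdot2^{-2j/3}$. Let $j^*$ be the largest depth at which this happens, or $0$ if it never does. Then $J\le2j^*$, and
$$\mathbb E\,2^{J/6}\le1+\sum_{j\ge1}6\cdot2^{-2j/3}\,2^{j/3}<2^5 .$$
Jensen's inequality with exponent $6\lambda/\ln2\le1$ completes the proof. □

**Theorem 1.** *Let $\epsilon\le1$, $\delta\le1/(dk)$ and $n\ge53k^2m$, where $m=O(d\log(1/\delta)/\epsilon^2)$ is defined above. Then RGM is an $(\epsilon,\delta)$-DP $(2d,35km)$-protocol with a groupwise curator. Its alphabet has $2k+1$ letters and its MSE is $m/(4n^2)$.*

**Proof.** By Lemmas 2 and 3, only privacy remains. Fix two datasets that differ in the record of user $i$.

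*(1) The pools.* Call an exit *matched* if, in the first dataset, at least $m$ drains of her pool hold her value. Call $\omega$ *good* if every pool has at least $m$ matched $y$-exits for every $y$.

In a given pool, call a value *heavy* if at least $8m$ of its users hold it. At least $8km$ users of the pool hold heavy values. For each heavy value, the number of drains holding it is binomial with mean at least $4m$. For each $y$, so is the number of $y$-exits holding heavy values. By the Chernoff bound, each of these at most $2k$ counts is below $m$ with probability at most $e^{-m}$. There are $dk$ pools, so
$$\Pr[\omega\text{ is not good}]\le2dk^2e^{-m}\le2\delta^{-2}(\delta/2)^3\le\delta/2 .$$

Fix a good $\omega$ and fix the coins of user $i$. Let $\xi$ collect all other coins. It suffices to apply Lemma 4 with $\delta_0=\delta/2$ to the two histogram vectors $V(\xi)$ and $V'(\xi)$.

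*(2) The change to be explained.* Let $\partial(u,\sigma)$ be the change in the histogram vector when one copy of $\sigma^0$ in group $u$ is replaced by $\sigma^1$. The vector $V$ is an affine function of $\xi$. Changing a coin from $0$ to $1$ adds
$$\begin{cases}\partial(u,\sigma)-\partial(v,L_x)&\text{for a relay }(u,\sigma,v)\text{ with value }x,\\ \partial(U_z,E_z)&\text{for an anchor of color }z.\end{cases}\tag{2}$$

For each attribute, only one message of user $i$ depends on her value. It goes to a network group or collector $v$, and changes from $(x,c)$ to $(x',c)$ for a fixed bit $c$. The histogram changes by
$$\partial(v,E_{x'})-\partial(v,E_x)+c\,\big(\partial(v,L_{x'})-\partial(v,L_x)\big).$$
Hence $\Delta=V'-V$ does not depend on $\xi$. It is a sum of at most $4d$ terms $\pm\partial(v,\sigma)$, at most four for each attribute.

*(3) One chain for each term.* Within an attribute, consider the following pairwise disjoint sets of users:

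- each bundle;
- the matched $y$-exits of a pool, for each $y$;
- the drains of a pool holding a given value, when there are at least $m$ of them;
- the anchors of each color.

Each set has at least $4M+1$ members. In each, fix four disjoint subsets of size $M$ that avoid user $i$, and reserve one for each term. Every choice below is uniform in the reserved subset.

Consider a term $\pm\partial(v,\sigma)$, where $\sigma$ has color $z$. We maintain a current pair of a group and a switch, starting from $(v,\sigma)$. To *step* along an arc $w\to w'$, choose a user from the bundle belonging to the current pair and that arc. If her value is $y$, the current pair becomes $(\langle z,w'\rangle,L_y)$.

If the starting pair is not a lift switch of a network group, first step along a fixed outgoing arc. Then draw $\gamma$ from Lemma 5 and step along its arcs. This ends at a pair $(\langle z,o\rangle,L_y)$. Finally, in color $z$, choose a matched $y$-exit, a drain with the same value $a$ as that exit, and an anchor.

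Assign $0$ to the drain's coin and $1$ to the other chosen coins. By (2), passing from the complementary assignment to this one changes $V$ by
$$\begin{aligned}&\big[\partial(v,\sigma)-\partial(\langle z,o\rangle,L_y)\big]+\big[\partial(\langle z,o\rangle,L_y)-\partial(C_z,L_a)\big]\\&\qquad-\big[\partial(U_z,E_z)-\partial(C_z,L_a)\big]+\partial(U_z,E_z)=\partial(v,\sigma).\end{aligned}$$
The first bracket is the telescoping sum over the steps. For a term with a minus sign, complement the assignment.

Draw the chains independently, and let $(\Gamma,b)$ be the union of their assignments. The chains use disjoint coins, so $V(\xi[b])-V(\xi[\bar b])=\Delta$. This is the identity required by Lemma 4.

*(4) Intersections.* Take two independent copies of one chain. Condition on the whole second copy and on the path $\gamma$ of the first, and reveal the first copy's users in order. A common user can occur only on one of the $J$ shared arcs, at the preliminary step, or as the exit, drain or anchor. At each of these at most $J+4$ choices, the second copy contains at most one of the $M$ candidates. By Lemma 5,
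$$\mathbb E\,\alpha^{\#\text{common users}}\le\mathbb E\Big(1+\frac{\alpha-1}M\Big)^{J+4}\le e^{34\alpha/M}.$$
Different terms use disjoint reserved subsets, so intersections add over the independent chains. Therefore
$$\mathbb E\,\alpha^{|\Gamma\cap\Gamma'|}\le e^{136d\alpha/M}\le e^{\epsilon^2/88}\le1+\epsilon^2/81 .$$
Lemma 4 applies. Averaging over the coins of user $i$ and over $\omega$ gives $(\epsilon,\delta)$-DP. □

## 5. Limits of overlapping groups

In this section, protocols are $(\epsilon,\delta)$-DP $(r,s)$-protocols, with $\epsilon\le1$ and $\delta\le1/(dk)$ as before. We bound the worst-case error from below by drawing independent random records $X_i$. Under the *two-point prior*, the $B_i$ are independent fair bits, and $X_i$ is $(1,\dots,1)$ if $B_i=1$ and $(2,\dots,2)$ otherwise.

### 5.1. Independent reports

**Theorem 2.** *If reports are independent, then $\mathrm{MSE}\ge1/(12krsn)$ for every curator.*

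**Proof.** Use the two-point prior. Fix $i$ and the other bits $B_{-i}$, and let $P,Q$ be the two laws of the view. Privacy gives $\sum\min(P,Q)\ge e^{-\epsilon}(1-\delta)\ge1/6$. The expected posterior variance of $B_i$ is $\frac12\sum\frac{PQ}{P+Q}\ge\frac14\sum\min(P,Q)$. Thus
$$\mathbb E\,\mathrm{Var}(B_i\mid V,B_{-i})\ge1/24 .$$

Given $\omega$, each user shares a group with at most $r(s-1)$ others. We can therefore partition the users into at most $rs$ classes, none containing two members of one group.

The likelihood of the view is a product over groups. Hence the bits of a class $I$ are independent given $V$ and the bits outside $I$. By the law of total variance,
$$\mathbb E\Big[\mathrm{Var}\Big(\sum_iB_i\Bigm|V\Big)\Bigm|\omega\Big]\ge\sum_{i\in I}\mathbb E\big[\mathrm{Var}(B_i\mid V,B_{-i})\mid\omega\big].$$
Averaging over the classes and over $\omega$ gives $\mathbb E\,\mathrm{Var}(\sum_iB_i\mid V)\ge n/(24rs)$. So each of the $2d$ frequencies $F_{j1},F_{j2}$ has expected squared error at least $1/(24rsn)$. □

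### 5.2. Dependence on the number of categories

The remaining bounds allow coupled reports. For a statistic $T$ of the view, put
$$G_i=\mathbb E[T\mid\omega,Y_i]-\mathbb E[T\mid\omega].$$
This is a function $G_i(\omega,Y_i)$. We define it at every tuple of messages by substituting that tuple for $Y_i$ and averaging over the other users.

The histogram $H_v$ depends on $Y_i$ only through $Y_{iv}$. If $T$ is a sum of per-group statistics, it follows that there are functions $g_{iv}$ with
$$G_i=\sum_{v\ni i}g_{iv}(\omega,Y_{iv}).\tag{3}$$
Given $\omega$, the pairs $(X_i,Y_i)$ are independent. By orthogonality, every function $W$ of $\omega$ and these pairs satisfies
$$\sum_i\mathbb E\big\|\mathbb E[W\mid\omega,X_i,Y_i]-\mathbb E[W\mid\omega]\big\|^2\le\mathbb E\|W\|^2.\tag{4}$$

The next proof shows that the view confines a user's contribution to a low-dimensional subspace. Privacy prevents that subspace from being aligned with her record.

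**Theorem 3.** *Let $\rho=rs$ for a groupwise curator and $\rho=s^r$ for an arbitrary curator. If $\rho\le dk/120$, then*
$$\mathrm{MSE}\ge\frac1{1000}\min\Big\{\frac1{k^2},\frac d{n\rho}\Big\}.$$

**Proof.** *(1) The prior family.* Let $D=d\lfloor k/2\rfloor\ge dk/3$ and $\theta\in[-\frac1{2k},\frac1{2k}]^D$. Draw all attributes of all users independently. Attribute $j$ equals $2l-1$ with probability $1/k+\theta_{jl}$ and $2l$ with probability $1/k-\theta_{jl}$. If $k$ is odd, the last value has probability $1/k$.

The score $S(x)=\nabla_\theta\ln\Pr_\theta[X_i=x]$ has coordinates
$$S_{jl}(x)=\frac{1\{x_j=2l-1\}}{1/k+\theta_{jl}}-\frac{1\{x_j=2l\}}{1/k-\theta_{jl}} .$$
It has mean zero and a diagonal covariance matrix with entries at most $3k$. Also, $\|S(x)\|^2\le4dk^2$.

Put $T_{jl}=(F^*_{j,2l-1}-F^*_{j,2l})/2$, and define $T^0$ in the same way from $F$. Let $R=dk\cdot\mathrm{MSE}/2$ and $\mu(\theta)=\mathbb E_\theta T$. Then
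$$\mathbb E\|T-T^0\|^2\le R,\qquad\mathbb ET^0=\theta,\qquad\mathbb E\|T^0-\theta\|^2\le d/(4n).$$
In particular, $\|\mu(\theta)-\theta\|^2\le R$. Applying (4) to $T-\theta$ gives
$$\sum_i\mathbb E\|G_i\|^2\le\Big(\sqrt R+\sqrt{d/(4n)}\Big)^2.\tag{5}$$

*(2) The subspace.* Fix $\theta$. For a groupwise curator, take the span of the vectors $g_{iv}(\omega,a)$, where $v\ni i$ and $a$ occurs in $H_v$. For an arbitrary curator, take the span of $G_i(\omega,y)$ over all tuples $y$ formed by choosing one message from each group of user $i$. In either case, the span is determined by the view, has dimension at most $\rho$, and contains $G_i$. Let $\Pi_i$ be the orthogonal projection onto it.

For a fixed record $x$, apply (1) to $\|\Pi_iS(x)\|^2$, comparing $X_i=x$ with a random $X_i$:
$$\mathbb E\big[\|\Pi_iS(x)\|^2\mid X_i=x\big]\le e^\epsilon\,\mathbb E\|\Pi_iS(x)\|^2+4\delta dk^2 .$$
Averaging over $x$ gives
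$$\mathbb E\|\Pi_iS(X_i)\|^2\le e^\epsilon\,\mathbb E\,\mathrm{tr}(\Pi_i\,\mathrm{Cov}\,S)+4k\le13k\rho.\tag{6}$$

*(3) Comparing derivatives.* Given $(\omega,Y_i)$, the statistic $T$ is independent of $X_i$. Differentiating $\mu$ therefore gives
$$\mathrm{div}\,\mu=\sum_i\mathbb E\langle T,S(X_i)\rangle=\sum_i\mathbb E\langle G_i,\Pi_iS(X_i)\rangle .$$
By (5), (6) and the Cauchy–Schwarz inequality,
$$\mathrm{div}\,\mu\le\sqrt{13nk\rho R}+\sqrt{13dk\rho/4}\le\sqrt{13nk\rho R}+D/2,$$
where the last step uses $\rho\le dk/120$.

Now average over $\theta$ with density $\nu(\theta)=\prod_{j,l}2k\cos^2(\pi k\theta_{jl})$. It vanishes on the boundary, and $\int\|\nabla\nu\|^2/\nu=4\pi^2k^2D$. Integration by parts gives
$$\int\nu\,\mathrm{div}\,\mu=D-\int\langle\mu-\theta,\nabla\nu\rangle\ge D-2\pi k\sqrt{DR}.$$
Thus one of $2\pi k\sqrt{DR}$ and $\sqrt{13nk\rho R}$ is at least $D/4$. In the first case $\mathrm{MSE}\ge1/(96\pi^2k^2)$, and in the second $\mathrm{MSE}\ge d/(936n\rho)$. □

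### 5.3. Dependence on the privacy parameter $\delta$

When $\delta$ is very small relative to the group size, any coarse description of a user's messages must be ambiguous even before shuffling.

**Lemma 6.** *Use the two-point prior and fix a user $i$. For each $v\ni i$, let $\phi_v$ map messages to $q$ labels, where the maps may depend on $\omega$. If $\delta\le(8q^r)^{-rs}$, then every guess of $B_i$ from $\omega$ and $(\phi_v(Y_{iv}))_{v\ni i}$ errs with probability at least $1/12$.*

**Proof.** By adding singleton groups with constant messages, we may assume that user $i$ has exactly $r$ groups. Let $P_\omega,Q_\omega$ be the laws of her label vector under $B_i=1$ and $B_i=0$. Put $\Lambda=8q^r$ and fix $t\in[q]^r$.

Count the messages with label $t_v$ in group $v$, and let $N$ be the sum of these counts over her groups. Write $N=N_i+N_{-i}$ for the contributions of user $i$ and of the others. Given $\omega$, the variable $N_{-i}$ is independent of $(B_i,N_i)$. Consider the test
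$$\psi=\frac{\Lambda^{N-r}}{\mathbb E[\Lambda^{N_{-i}}\mid\omega]}\cdot1\{P_\omega(t)>e^\epsilon Q_\omega(t)\}.$$
It is a function of the view with values in $[0,\Lambda^{rs-1}]$.

The quantity $\Lambda^{N_i-r}$ equals $1$ if her label vector is $t$, and is at most $1/\Lambda$ otherwise. So, for those $\omega$ where the indicator is $1$, the conditional mean of $\psi$ is at least $P_\omega(t)$ under $B_i=1$ and at most $Q_\omega(t)+1/\Lambda$ under $B_i=0$. By (1),
$$\mathbb E_\omega\big(P_\omega(t)-e^\epsilon Q_\omega(t)\big)_+\le e^\epsilon/\Lambda+\delta\Lambda^{rs-1}\le4/\Lambda .$$
The sum of these bounds over $t$ is $1/2$. Hence
$$\mathbb E_\omega\sum_t\min\{P_\omega(t),Q_\omega(t)\}\ge e^{-\epsilon}/2\ge1/6 .$$
The optimal guess errs with half this probability. □

For groupwise curators, rounding and reduction modulo 2 produce suitable labels however long the messages are.

**Theorem 4.** *Suppose that either (a) each group uses an alphabet of at most $q$ letters and the curator is arbitrary, or (b) the curator is groupwise, the alphabets are arbitrary and $q=8r$. If $\delta\le(8q^r)^{-rs}$, then $\mathrm{MSE}\ge1/(96kn)$.*

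**Proof.** Use the two-point prior and let $T=nF^*_{j1}$. By (4),
$$\mathbb E\Big(T-\sum_iB_i\Big)^2\ge\sum_i\mathbb E\big(G_i-B_i+\tfrac12\big)^2.\tag{7}$$
We construct a guess of $B_i$, as in Lemma 6, that is correct whenever $|G_i-B_i+\frac12|<\frac14$.

In case (a), the labels are the messages themselves, and we use the sign of $G_i$. In case (b), use (3) and set
$$\phi_v(a)=\lfloor4r\,g_{iv}(\omega,a)\rfloor\bmod8r .$$
The labels determine, modulo $2$, the number $\tilde G=\frac1{4r}\sum_{v\ni i}\lfloor4r\,g_{iv}(\omega,Y_{iv})\rfloor$, which is within $1/4$ of $G_i$. If $|G_i-B_i+\frac12|<\frac14$, then $\tilde G$ lies in $(0,1)$ when $B_i=1$ and in $(-1,0)$ when $B_i=0$. These intervals are disjoint modulo $2$.

By Lemma 6, each term on the right of (7) is at least $\frac1{16}\cdot\frac1{12}$. Thus $F_{j1}$ has expected squared error at least $1/(192n)$. The same holds for $F_{j2}$ and for every $j$. □

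For example, with two groups per user and a groupwise curator, the error is at least $1/(96kn)$ whenever $s\le\frac1{22}\log_2(1/\delta)$. Combining the results answers the question of Section 1.

**Corollary 1.** *Fix $d$, $k$, $\epsilon\le1$ and $r\ge2$. There are constants $c,C>0$ such that the following hold for $(\epsilon,\delta)$-DP protocols whenever $\delta\le k^{-d}$ and $n\ge C\ln(1/\delta)$.*

1. *If $s\ge C\ln(1/\delta)$, some $(2,s)$-protocol with a groupwise curator has $\mathrm{MSE}\le C\ln(1/\delta)/n^2$.*
2. *If $s\le c\ln(1/\delta)$, every $(r,s)$-protocol with a groupwise curator has $\mathrm{MSE}\ge c/n$.*
3. *For every $s$, every $(r,s)$-protocol with independent reports has $\mathrm{MSE}\ge c/(sn)$.*

**Proof.** For the first claim, apply Theorem 1 to the whole record, viewed as one attribute with $k^d$ values, and add up the appropriate frequencies. The other claims follow from Theorems 4 and 2. □

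**Discussion.** Order $1/n$ is already attained by randomized response without a shuffler. Below the threshold, shuffling therefore gains at most a constant factor for groupwise curators. Above it, two coupled messages attain an error for which independent reports would need groups of size $\Omega(n/\log(1/\delta))$.

## 6. Conclusion

Overlap can replace size in shuffled frequency estimation, provided that users couple their reports. For large populations, two short messages per attribute give the error order of the central Gaussian mechanism, with groups whose size does not depend on $n$. For fixed $d$, $k$ and $\epsilon$, the size $\Theta(\log(1/\delta))$ is optimal among groupwise curators.

Several questions remain open. For one attribute, two groups per user and constant $\epsilon$, our bounds place the groupwise threshold between $\Omega(k+\log(1/\delta))$ and $O(k\log(1/\delta))$. We have not determined its dependence on $d$ and $\epsilon$, or whether arbitrary curators with long messages can lower it. Our constants are large and unoptimized, so the result concerns asymptotic behavior. Deployment would also require an analysis of collusion and dropouts.
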